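# The price of adapting to compliance in honest inference for transported complier effects

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalSmith [2026] showed that honest confidence sets for a transported complier effect have minimax expected length of order $\min\{1,t^{-1/2}\}$, where $t$ is a Kish-adjusted first-stage strength. This paper determines how far that length can be reduced by exploiting where compliers are located. The design has $n$ source observations, $k\le n^{3/4}$ equally likely source cells, balanced assignment, bounded outcomes, monotone binary receipt, and known target cell probabilities. We find, up to constants, the best honest length at every compliance profile, taking the worst case over outcome laws. It can be of order $n^{-1/2}$ at bounded $t$. As $k$ grows, no single honest procedure attains all these lengths: the smallest worst-case ratio to them is of exact order $k^{1/6}$. For $k\le\sqrt n$, restrict to profiles in which the product of the always-taker and never-taker shares averages at most $\eta$ over cells. The ratio is then of exact order $\min\{k^{1/6},(1+k\eta)^{1/4}\}$. For $\eta=0$, which includes one-sided noncompliance, it is bounded if and only if $k=O(\sqrt n)$. One procedure, with finite-sample coverage, attains all these ratios. The known target probabilities can be replaced by a target sample of size proportional to $n$ when the transport weights are bounded below.

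## 1 Introduction

A transported complier effect is a ratio of two reweighted encouragement contrasts [Imbens and Angrist, 1994, Chen and Huang, 2025]. CausalSmith [2026], cited below as CS, measures its identification strength by

$$t=\frac{n\mu^2}{\kappa},$$

where $\mu$ is the target complier share and $\kappa$ is the second moment of the transport weights. An Anderson–Rubin/Fieller inversion attains expected length of order $\min\{1,t^{-1/2}\}$. Theorem 5 of CS shows that fixing the covariate laws and the propensity does not lower this order.

That converse chooses the compliance probabilities adversarially, with almost half of each cell always-takers and almost half never-takers. Many experiments have few always-takers, and their take-up is concentrated in part of the population. A cell without compliers adds noise to the score and contributes nothing to the estimand. An honest procedure may discard such a cell, but it must bound from the data the complier mass it has discarded.

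This paper asks how much can be gained in this way in the uniform finite-cell design of CS, with $k\le n^{3/4}$ cells. That range contains the regime $k=o(\sqrt n)$ of CS. Coverage is always required over the whole model, and target weights are known unless stated otherwise.

The first result fixes the *profile*, meaning the target cell probabilities and the compliance-type shares in each cell. Theorem 1 gives the best worst-case length over outcome laws for an honest procedure tailored to that profile. The order $\min\{1,t^{-1/2}\}$ remains optimal when every cell has substantial shares of both always-takers and never-takers. At other profiles it is too large by a factor of order $\sqrt n$.

The main result concerns one procedure that must serve every profile. Its *price* is its largest ratio to the tailored optimum. Theorems 2 and 3 show that the smallest price has order

$$k^{1/6},$$

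with no logarithmic factor. The lower bound uses no covariate shift, bounded strength $t$, and an always-taker share of $k^{-1/3}$. For $k\le\sqrt n$ we also obtain the exact order of the price at every level of two-sided noncompliance.

Theorem 4 shows that under one-sided noncompliance the price is bounded exactly when $k=O(\sqrt n)$. The scale $\sqrt n$, which CS imposes as a technical condition, is therefore the true boundary for this problem. Theorem 5 gives a sample-only procedure with the same price when the weights are bounded below and the target sample is proportional to $n$.

Section 2 reviews related work and Section 3 defines the model. Sections 4 and 5 state the fixed-profile and adaptation results. Section 6 discusses their scope, and the appendices contain the proofs.

## 2 Related work

### 2.1 Comparison with the closest results

CS supplies the model and the expected-length criterion. Its procedure descends from Anderson and Rubin [1949] and Fieller [1954], as do the single-population sets of Aronow et al. [2024] and Smucler et al. [2025]. The benchmark below refines the fixed-geometry benchmark of CS by also fixing the first stage in each cell.

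Weighting or discarding units by compliance is an established idea. Joffe and Brensinger [2003] and Coussens and Spiess [2021] weight by compliance, which changes the estimand when effects are heterogeneous. Abadie et al. [2024] select groups by first-stage strength in a linear model, using a higher-order mean squared error criterion. Hazard and Löwe [2022] and Pashley et al. [2023] drop strata with few apparent compliers to estimate the complier effect more precisely. To my knowledge, these works do not bound the length of all uniformly honest sets from below, or determine the cost of not knowing which strata to drop.

Cai et al. [2013] compare a confidence interval with the best honest interval tailored to each parameter value, and attain that benchmark up to constants under shape constraints. Related limits on adaptation are due to Low [1997], Cai and Low [2004], and Armstrong and Kolesár [2018]. Here the corresponding benchmark is not attainable, and the loss has an exact polynomial order.

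### 2.2 Sources of the techniques

The lower bounds use the identity of Pratt [1961] between expected length and false coverage. The subset minimization in (1) parallels the Switch bound of Ma et al. [2022] for off-policy evaluation. Moment matching, used only for Theorem 4, follows Lepski et al. [1999] and Wu and Yang [2019]; Zeng et al. [2024] apply it to discrete confounders. The two-parameter maximal inequality in Lemma 5 is due to Cairoli [1970].

## 3 Setup and assumptions

All statements are finite-sample. Fix a noncoverage level $\alpha\in(0,1)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants depending only on $\alpha$, unless stated otherwise. Write $\Theta=[-1,1]$, $\lambda$ for Lebesgue measure, and $\|b_S\|=(\sum_{x\in S}b_x^2)^{1/2}$.

### 3.1 Sampling and instrument structure

**Assumption 1.** (Uniform finite-cell design)

- **(Source sample.)** We observe $n$ independent copies of $(X,Z,D,Y)$, with $X$ uniform on $\{1,\dots,k\}$, $D=D(Z)$ and $Y=Y(D)$.
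- **(Instrument.)** $Z$ is a fair coin independent of $X$ and the potential variables. These satisfy $D(0),D(1)\in\{0,1\}$, $D(0)\le D(1)$, and $Y(0),Y(1)\in[0,1]$.
- **(Target sample.)** We independently observe $N$ i.i.d. covariates with arbitrary cell probabilities $p=(p_x)$.
- **(Transport.)** The potential variables have the same conditional law given $X$ in both populations.

**Assumption 2.** (Cell count) $k\le n^{3/4}$. Equivalently, $k\le m^3$, where $m=n/k$.

Let $a_x$, $d_x$ and $\nu_x$ be the shares of always-takers, compliers and never-takers in cell $x$. The outcome contrast $y_x=\mathbb E[Y\mid X=x,Z=1]-\mathbb E[Y\mid X=x,Z=0]$ satisfies $|y_x|\le d_x$. Set

$$\mu=\sum_xp_xd_x,\qquad \theta=\frac{\sum_xp_xy_x}{\mu}\in\Theta,\qquad \kappa=k\sum_xp_x^2 .$$

### 3.2 Model class and risk

**Definition 1.** (Model and honesty) $\mathcal M$ consists of the laws satisfying Assumption 1 with $\mu>0$. An *oracle procedure* is a set $C\subseteq\Theta$, with measurable graph, computed from the samples and $p$. It is *honest* if $P(\theta\in C)\ge1-\alpha$ for every $P\in\mathcal M$. It is *sample-only* if it does not use $p$.

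CS allows weaker transport conditions, which give the same pairs of observed law and estimand. Its weight bounds hold automatically here, and its limit conditions constrain sequences rather than a single $n$. A sequence that is honest in the limiting sense of CS is eventually honest in the present sense at any larger noncoverage level. The lower bounds below therefore apply to it.

**Definition 2.** (Profile value) The *profile* of a law is $\varphi=(p,a,d)$. Let $\mathcal M(\varphi)$ be the laws in $\mathcal M$ with that profile, and put

$$R(C,\varphi)=\sup_{P\in\mathcal M(\varphi)}\mathbb E_P\lambda(C),\qquad V(\varphi)=\inf_{C\text{ honest}}R(C,\varphi).$$

The procedure in this infimum may be designed for $\varphi$, but it must cover at every other profile too.

**Definition 3.** (Price of adaptation) Let $r_x=a_x\nu_x$ and $\bar r=k^{-1}\sum_xr_x\in[0,1/4]$. For $\eta\in[0,1/4]$, put

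$$\Pi(\eta)=\inf_{C\text{ honest}}\ \sup_{\varphi:\ \bar r\le\eta}\frac{R(C,\varphi)}{V(\varphi)} .$$

The index $\bar r$ is at most the source always-taker share. It vanishes exactly when noncompliance is one-sided within each cell. The unrestricted price is $\Pi(1/4)$.

## 4 Fixed-profile minimax rates

For a set $S$ of retained cells, define

$$F(S)=\sum_{x\notin S}p_xd_x+\frac{\|p_S\|}{\sqrt m},\qquad F^\star=\min_SF(S),\tag{1}$$

and let $S^\star$ be a minimizer. The two terms are the discarded complier mass and the retained outcome noise. Define also

$$A=\Big(\frac1m\sum_xp_x^2r_x\Big)^{1/2},\qquad B=\frac{\max_xp_x}{m},\qquad \omega=F^\star+A+B .$$

The term $A$ measures complier mass that can be hidden by noise in receipt. The term $B$ measures complier mass that can go unsampled.

**Theorem 1.** (Fixed-profile frontier) *Under Assumptions 1 and 2, every profile satisfies*

$$V(\varphi)\asymp\min\{1,\omega/\mu\}.$$

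Each of $F^\star$, $A$ and $B$ is at most $\sqrt{\kappa/n}$, so $\omega/\mu\le3t^{-1/2}$. If every $r_x\ge r_0>0$, then $\omega/\mu\ge\sqrt{r_0}\,t^{-1/2}$. For fixed $r_0$, the order in CS thus cannot be improved at any such profile.

**Example 1.** (Root-$n$ length at bounded strength) Let $k$ be even. Half of the cells contain only compliers and share target mass $n^{-1/2}$ equally. The others contain only never-takers and share the remaining mass equally. Then $\mu=n^{-1/2}$ and $1\le\kappa\le2$, so $1/2\le t\le1$. However, $F^\star\le\sqrt2/n$, $A=0$ and $1/n\le B\le2/n$. Hence $V(\varphi)\asymp n^{-1/2}$.

## 5 Compliance learning

The tailored procedure retains $S^\star$. The following procedure learns which cells to retain.

**Algorithm 1** (Selected score inversion $\widehat C$). Put $j=\lfloor m/12\rfloor$, $L=6/\sqrt\alpha$ and $b_x=p_x/\sqrt m$.

1. **(Split.)** Return $\Theta$ if $j=0$ or some pair $(x,z)$ has fewer than $3j$ observations. Otherwise divide the first $3j$ observations of each pair into three batches of size $j$. Within a batch, let $\bar D_{xz}$ and $\bar Y_{xz}$ be the means, and set
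$$\hat d_x=\bar D_{x1}-\bar D_{x0},\qquad \hat y_x=\bar Y_{x1}-\bar Y_{x0},\qquad \hat v_x=\bar D_{x1}(1-\bar D_{x0}).$$

2. **(Screen.)** From batch 1, compute $W_x=\max\{\sqrt m\,\hat d_x,\sqrt{\hat v_x}\}$ and form the candidate sets
$$S(s,g)=\{x:\ b_x\le s\ \text{ or }\ W_x\ge gb_x\},\qquad s,g\ge0 .$$

3. **(Select.)** From batch 2, choose the candidate $S$ minimizing $\sum_{x\notin S}p_x\hat d_x+\|b_S\|$, with a fixed rule for ties.

4. **(Invert.)** From batch 3, compute
$$\hat\sigma=\Big(\frac1j\sum_xp_x^2\hat v_x\Big)^{1/2}+\frac{\max_xp_x}{j},\qquad \hat\varrho=\frac{L\|p_S\|}{\sqrt j}+2\Big|\sum_{x\notin S}p_x\hat d_x\Big|+2L^2\hat\sigma,$$
and return
$$\widehat C=\Big\{\vartheta\in\Theta:\ \Big|\sum_{x\in S}p_x(\hat y_x-\vartheta\hat d_x)\Big|\le\hat\varrho\Big\}.$$

There are at most $(k+1)^2$ distinct candidates, and the procedure does not use $\eta$. Define

$$\Gamma(\eta)=\min\Big\{k^{1/6},\ \big(1+k\eta+k^2/n\big)^{1/4}\Big\}.$$

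**Theorem 2.** (Adaptive attainment) *Under Assumptions 1 and 2, $\widehat C$ is honest, and every profile satisfies*

$$R(\widehat C,\varphi)\lesssim\min\big\{1,\ t^{-1/2},\ \Gamma(\bar r)\,V(\varphi)\big\}.$$

*In particular, $\Pi(\eta)\lesssim\Gamma(\eta)$.*

**Theorem 3.** (Exact price of adaptation) *Under Assumptions 1 and 2, for every $\eta\in[0,1/4]$,*

$$\Pi(\eta)\gtrsim\min\{k^{1/6},(1+k\eta)^{1/4}\}.$$

*Moreover:*

- **(All profiles.)** $\Pi(1/4)\asymp k^{1/6}$.
- **(At most $\sqrt n$ cells.)** *If $k\le\sqrt n$, then $\Pi(\eta)\asymp\min\{k^{1/6},(1+k\eta)^{1/4}\}$ for every $\eta$.*
- **(Weak first stage.)** *If $k$ exceeds a constant depending on $\alpha$, then for every honest $C$ there is a profile with uniform $p$ and $1/4\le t\le9/4$ at which $V(\varphi)\lesssim k^{-1/6}$ and $R(C,\varphi)\gtrsim1$.*

The exponent arises from a balance. With always-taker share $a$, a complier share $\sqrt{a/m}$ is at the limit of detection within one cell. Placing it in a random fraction $(ka)^{-1/2}$ of the cells gives $t\asymp1$. A procedure tailored to those cells has length of order $(ka)^{-1/4}+\sqrt a$, where the second term pays for checking the discarded cells. Averaged over the random placement, every honest procedure has length of order one. The two terms are equal at $a=k^{-1/3}$.

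Under one-sided noncompliance the obstacle is instead that a cell may contain compliers of whom none is observed.

**Theorem 4.** (One-sided threshold) *Under Assumptions 1 and 2, with $\zeta=k^2/n$,*

$$\frac{\zeta^{1/4}}{\log^2(e+\zeta)}\lesssim\Pi(0)\lesssim(1+\zeta)^{1/4}.$$

*Hence $\Pi(0)$ stays bounded along a sequence of such designs if and only if $k=O(\sqrt n)$. The lower bound uses only profiles with uniform $p$ and no always-takers.*

For the sample-only version, run Algorithm 1 with the target frequencies $\hat p$ in place of $p$. Add to its radius the batch 3 quantity

$$\hat\varrho'=\frac{L}{\sqrt N}\Big(2\Big|\sum_x\hat p_x\hat d_x\Big|+2L^2\hat\sigma+\frac{L^2}{N}\Big)^{1/2},$$

and call the result $\widetilde C$.

**Theorem 5.** (Sample-only attainment) *Under Assumptions 1 and 2, $\widetilde C$ is honest for every $N\ge1$. Fix $c\in(0,1]$. If $N\ge cn$ and $\min_xp_x\ge c/k$, then*

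$$R(\widetilde C,\varphi)\lesssim\Gamma(\bar r)\,V(\varphi),$$

*with a constant depending on $(\alpha,c)$. For $N\ge cn$, the bounds on $\Pi$ in Theorems 3 and 4 therefore hold, with such constants, for sample-only procedures evaluated over these profiles.*

## 6 Discussion and limitations

Kish-adjusted strength describes the worst compliance profile, and Example 1 shows that it can greatly understate the information in a particular experiment. When $k\le\sqrt n$ and the always-taker share is $O(1/k)$, one procedure matches every tailored length up to a constant. An always-taker share of $k^{-1/3}$, although it tends to zero, already produces the largest possible order of loss.

### 6.1 Limitations and future work

The results cover uniform source cells, balanced assignment and $k\le n^{3/4}$. The benchmark is a worst case over outcome laws, so it does not address adaptation to small outcome variances. When $k>\sqrt n$ and $\eta<k/n$, the bounds on $\Pi(\eta)$ may differ by a factor $\log^2(e+k^2/n)$. The sample-only length bound requires weights bounded below. Algorithm 1 is designed to establish rates, and its constants are conservative.

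# Appendices

## A Auxiliary arguments

Assumptions 1 and 2 hold throughout. Put $\beta=(1-\alpha)/2$. Distances between laws refer to the full data unless stated otherwise.

**Lemma 1.** (False coverage) *Fix $p$, a data law $Q_0$, and an interval $I\subseteq\Theta$. Suppose that for each $\vartheta\in I$, some mixture of laws in $\mathcal M$ with target probabilities $p$ and $\theta=\vartheta$ is within total variation $\beta$ of $Q_0$. Then every honest $C$ with input $p$ has $\mathbb E_{Q_0}\lambda(C)\ge\beta\lambda(I)$.*

*Proof.* For $\vartheta\in I$ we have $Q_0(\vartheta\in C)\ge1-\alpha-\beta=\beta$. Integrate over $I$ by Tonelli's theorem. ∎

### A.1 Score inversion and selection

Let $\mathcal E$ be the event that step 1 of Algorithm 1 does not return $\Theta$. If $m\ge12$, Chernoff's bound gives

$$P(\mathcal E^c)\le2ke^{-m/16}\le2m^3e^{-m/16}\lesssim m^{-4}\le1/n .$$

If $m<12$, then $n\le m^4$ is bounded and again $P(\mathcal E^c)\lesssim1/n$. Since $1/n\le B\le\omega/\mu$, the event $\mathcal E^c$ contributes $\lesssim\omega/\mu$ to expected length. It never causes noncoverage.

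In the upper-bound proofs we therefore condition on $\mathcal E$. This event depends only on the labels $(X_i,Z_i)$. Given it, the batches are independent samples from the conditional laws given $(x,z)$, and $m/24\le j\le m/12$.

Put $v_x=(a_x+d_x)(1-a_x)=d_x+r_x$ and $\sigma^2=j^{-1}\sum_xp_x^2v_x$.

**Lemma 2.** (Batch moments) *The statistics $\hat d_x,\hat y_x,\hat v_x$ are unbiased for $d_x,y_x,v_x$, and*

$$\operatorname{Var}\hat d_x\le\frac{2v_x}{j},\qquad \operatorname{Var}(\hat y_x-\theta\hat d_x)\le\frac2j,\qquad \operatorname{Var}\hat v_x\le\frac{3v_x}{j}.$$

*Moreover, $\sum_xb_x^2v_x\le\omega^2$, $\ \sigma+\mathbb E\hat\sigma\lesssim\omega$, and $P(\sigma>L\hat\sigma)\le12/L^2$.*

*Proof.* The two arms are independent, which gives unbiasedness of $\hat v_x$. In either arm, $D$ has variance at most $v_x$, and $Y-\theta D$ lies in an interval of length at most 2. This gives the first two variance bounds. With $\pi=a_x+d_x$ and $\pi'=1-a_x$,

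$$\operatorname{Var}\hat v_x\le(\pi^2+\pi/j)(\pi'^2+\pi'/j)-\pi^2\pi'^2\le3v_x/j .$$

Splitting the sum according to membership in $S^\star$ gives $\sum_xb_x^2d_x\le F^{\star2}+BF^\star$. Adding $A^2$ gives $\sum_xb_x^2v_x\le\omega^2$. Hence $\sigma\lesssim\omega$, and Jensen's inequality gives $\mathbb E\hat\sigma\le\sigma+24B\lesssim\omega$.

Let $B'=\max_xp_x/j$. If $\sigma\le LB'$, the event $\sigma>L\hat\sigma$ is empty. Otherwise it forces $j^{-1}\sum_xp_x^2\hat v_x<\sigma^2/2$. This sum has mean $\sigma^2$ and variance at most $3B'^2\sigma^2$. Chebyshev's inequality bounds the probability by $12B'^2/\sigma^2\le12/L^2$. ∎

**Lemma 3.** (Inversion after selection) *If step 4 uses any set $S$ independent of batch 3, the resulting procedure is honest, and*

$$\mathbb E\lambda(C)\lesssim\frac{\mathbb EF(S)+\omega}{\mu}.$$

*Proof.* Condition on $S$. Since $\sum_xp_x(y_x-\theta d_x)=0$ and $|y_x-\theta d_x|\le2d_x$, the score at $\theta$ has mean at most $2\sum_{x\notin S}p_xd_x$ in absolute value. By Lemma 2 and Chebyshev's inequality, the following three statements fail with probabilities at most $2/L^2$, $2/L^2$ and $12/L^2$:

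- the score is within $L\|p_S\|/\sqrt j$ of its mean;
- $|\sum_{x\notin S}p_x(\hat d_x-d_x)|\le L\sigma$;
- $\sigma\le L\hat\sigma$.

Together they imply $\theta\in C$, and $16/L^2\le\alpha$.

Let $\hat\mu=\sum_{x\in S}p_x\hat d_x$. If $|\hat\mu-\mu|\le\mu/2$, the length is at most $4\hat\varrho/\mu$. It is always at most 2. Therefore

$$\lambda(C)\le\frac{4(\hat\varrho+|\hat\mu-\mu|)}{\mu}.\tag{2}$$

By Lemma 2, both $\hat\varrho$ and $|\hat\mu-\mu|$ have conditional expectation $\lesssim F(S)+\omega$. ∎

Write $\delta_x=\sqrt m\,d_x$, so that $p_xd_x=b_x\delta_x$.

**Lemma 4.** (Screening one cell) *For $T\ge m^{-1/2}$,*

$$P(W_x\ge T)\lesssim\frac{\delta_x}{T}+\frac{r_x}{T^2},\qquad \delta_x\,P(W_x<T)\lesssim T .$$

*Proof.* Drop the subscript. The variance of $\sqrt m\,\hat d$ is at most $48v$, so $\mathbb EW^2\le\delta^2+49v$. Markov's inequality and $\min\{1,\delta^2/T^2\}\le\delta/T$ give $P(W\ge T)\le\delta/T+49v/T^2$. The first claim follows because $v=r+\delta/\sqrt m\le r+\delta T$.

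The second claim is immediate if $\delta\le2T$. Suppose $\delta>2T$.

- If $v\le2T^2$, then $\delta P(W<T)\le\delta P(\sqrt m\,\hat d<\delta/2)\le192v/\delta\le192T$.
- If $v>2T^2$, then $\delta P(W<T)\le\delta P(\hat v<v/2)\le12\delta/(jv)$. Since $\delta\le\sqrt m\,v$, this is at most $288/\sqrt m\le288T$. ∎

**Lemma 5.** (Selection) *The set $S$ chosen in step 3 satisfies*

$$\mathbb EF(S)\lesssim\min\big\{\sqrt{\kappa/n},\ \Gamma(\bar r)\,\omega\big\}.$$

*This holds for every probability vector $p$, including one with $\mu=0$.*

*Proof.* **1. Cost of validation.** Condition on batch 1. Cells with $b_x=0$ are always retained. Rank the others in two ways, by decreasing $b_x$ and by increasing $W_x/b_x$. The complement of each candidate consists of the cells with first rank at most $i$ and second rank at most $i'$, for some $i,i'$. Let $M_{i,i'}$ be the batch 2 sum of $p_x(\hat d_x-d_x)$ over that set.

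The summands are independent and centered. Thus $\max_{i'}|M_{i,i'}|$ is a submartingale in $i$, and for the last $i$ the process $M_{i,i'}$ is a martingale in $i'$. Two applications of Doob's inequality give $\mathbb E\max_{i,i'}M_{i,i'}^2\le32\sigma^2$. Hence, for all fixed $s,g$,

$$\mathbb EF(S)\le\mathbb EF(S(s,g))+2\sqrt{32}\,\sigma .\tag{3}$$

The set of all cells is a candidate with $F=\sqrt{\kappa/n}$, and $\sigma\lesssim\omega\le3\sqrt{\kappa/n}$. This proves the first bound.

**2. A good candidate.** Write $\Gamma=\Gamma(\bar r)$. Its definition and $k\le m^3$ give

$$\Gamma\ge1,\qquad\Gamma^4\ge k/m,\qquad\Gamma^4\ge\min\{k\bar r,\ k/\Gamma^2\}.\tag{4}$$

Put $u=\Gamma\omega$, $s=u/\sqrt k$ and $S_0=S(s,\Gamma^2/u)$. Then

$$F(S_0)\le u+\sum_{x\notin S_0}b_x\delta_x+\sum_{x\in S_0}\frac{b_x^2}{u}.$$

Cells with $b_x\le s$ contribute at most $ks^2/u=u$ in total. Any other cell is retained exactly when $W_x\ge T_x$, where $T_x=\Gamma^2b_x/u\ge\Gamma^2/\sqrt k\ge m^{-1/2}$. By Lemma 4, its expected contribution is at most a constant times

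$$b_xT_x+\frac{b_x^2}{u}\le\frac{2\Gamma^2b_x^2}{u}\quad\text{if }x\in S^\star,$$

$$b_x\delta_x+\frac{b_x^2}{u}\Big(\frac{\delta_x}{T_x}+\frac{r_x}{T_x^2}\Big)\le2b_x\delta_x+\frac{u\,r_x}{\Gamma^4}\quad\text{if }x\notin S^\star .$$

Summing gives

$$\mathbb EF(S_0)\lesssim u+\frac{\Gamma^2F^{\star2}}{u}+F^\star+\frac{u}{\Gamma^4}\sum_{x:\,b_x>s}r_x .$$

The last sum is at most $k\bar r$, and also at most $A^2/s^2\le k/\Gamma^2$. By (4) and $F^\star\le\omega$, each of the four terms is at most $u$. Now apply (3). ∎

### A.2 Least-favorable laws

**Definition 4.** (Tilted law $P_{\varphi,f}$) Given $\varphi$, start with $Y(0)$ and $Y(1)$ independent fair coins, independent of cell and type. For $|f_x|\le d_x$, modify the compliers in cell $x$. If $a_x\le1/2$, give $Y(0)$ mean $(1-f_x/d_x)/2$. Otherwise give $Y(1)$ mean $(1+f_x/d_x)/2$.

This law has profile $\varphi$ and $y_x=f_x/2$. Only one arm of each cell changes, and its likelihood ratio is $1+f_x\psi_x$. In the two cases, respectively,

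$$\psi_x=\frac{(1-D)(1-2Y)}{1-a_x}\ \text{ in arm }0,\qquad \psi_x=\frac{D(2Y-1)}{a_x+d_x}\ \text{ in arm }1 .$$

In that arm, under $P_{\varphi,0}$, $\psi_x$ has mean zero and second moment at most 2. One source observation therefore has chi-square divergence at most $\sum_xf_x^2/k$. Additivity of Kullback–Leibler divergence and Pinsker's inequality give

$$\mathrm{TV}(P_{\varphi,f},P_{\varphi,0})^2\le m\sum_xf_x^2 .\tag{5}$$

**Lemma 6.** (Random profiles) *Let $p$ be uniform and $a_x=a\in[0,1/4]$ for every $x$. Let $(d_x,\tau_x)$ be independent copies of a finitely supported pair $(d,\tau)$ with $0\le d\le1/2$, $md^2\le1$ and $\tau\in\{-1,1\}$. For $h\in[0,1]$, let $Q_h$ be the resulting mixture of the laws $P_{\varphi,h\tau d}$. Put*

$$\Psi=\max_{0\le n_1\le m}\mathbb E\big[\mathbb E(\tau d\mid U)^2\big],\qquad U\mid(d,\tau)\sim\mathrm{Bin}(n_1,a+d).$$

*Then*

$$\mathrm{TV}(Q_h,Q_0)\le3h\big(km\Psi+km^2\,\mathbb Ed^4\big)^{1/2}+2m^3e^{-m/6}.$$

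*Proof.* Condition on the labels $(X_i,Z_i)$, whose law is the same under all the mixtures. By Chernoff's bound, every pair $(x,z)$ has at most $m$ observations, except with probability $2ke^{-m/6}\le2m^3e^{-m/6}$. Given such labels, the cells are independent.

Consider a cell with arm sizes $n_0,n_1\le m$. The law of arm 1 does not depend on $h$. Its number of treated units $U$ determines the posterior of $(d,\tau)$ given that arm. Under $Q_0$, arm 0 is independent of $(d,\tau)$ and of arm 1.

The cell's likelihood ratio is therefore the posterior mean, given $U$, of $\prod_{i\le n_0}(1+h\tau d\,\psi_i)$. Here the $\psi_i$ are independent and centered under $Q_0$, with second moment $1/(1-a)$. Expanding the product into orthogonal terms gives

$$\chi^2=\sum_{l\ge1}\binom{n_0}{l}\Big(\frac{h^2}{1-a}\Big)^l\,\mathbb E\big[\mathbb E\big((\tau d)^l\mid U\big)^2\big].$$

The term $l=1$ is at most $2mh^2\Psi$. For $l\ge2$, Jensen's inequality and $md^2\le1$ bound the term by $h^2(2^l/l!)\,m^2\,\mathbb Ed^4$. Sum over $l$ and over cells, and apply Pinsker's inequality. ∎

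## B Proofs of the main results

### Proof of Theorem 1

**1. Upper bound.** Apply Lemma 3 with the fixed set $S^\star$, and use $\lambda(C)\le2$.

For the lower bound we apply Lemma 1 with $Q_0=P_{\varphi,0}$, under which $\theta=0$.

**2. The term $F^\star$.** We construct $f$ with

$$0\le f_x\le d_x,\qquad m\sum_xf_x^2\le1,\qquad\sum_xp_xf_x\ge F^\star/2 .$$

If $m\sum_{p_x>0}d_x^2\le1$, take $f_x=d_x\mathbf 1\{p_x>0\}$. Then $\sum_xp_xf_x=F(\varnothing)\ge F^\star$.

Otherwise choose $s>0$ so that $f_x=\min\{d_x,sp_x\}$ has $m\sum_xf_x^2=1$, and put $S=\{x:sp_x<d_x\}$. Then

$$\sum_xp_xf_x=\sum_{x\notin S}p_xd_x+s\|p_S\|^2,\qquad\sum_xp_xf_x\ge\frac1s\sum_xf_x^2=\frac1{ms}.$$

Adding these and using the arithmetic–geometric mean inequality gives $2\sum_xp_xf_x\ge F(S)\ge F^\star$.

By (5), the laws $P_{\varphi,hf}$ with $0\le h\le\beta$ are within $\beta$ of $Q_0$. Their effects cover $[0,\beta F^\star/(4\mu)]$. Lemma 1 gives $V(\varphi)\gtrsim F^\star/\mu$.

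**3. Hidden compliers.** Let $0\le g_x\le\max\{a_x,\nu_x\}/2$, and modify $P_{\varphi,0}$ as follows. If $\nu_x\ge a_x$, turn mass $g_x$ of the never-takers with $Y(0)=0$ into compliers with $Y(1)=1$. Otherwise turn mass $g_x$ of the always-takers with $Y(1)=1$ into compliers with $Y(0)=0$. The new law $P^g$ belongs to $\mathcal M$ and has

$$\theta=\frac{G}{\mu+G}\ge\frac12\min\Big\{1,\frac G\mu\Big\},\qquad G=\sum_xp_xg_x .$$

In one arm of cell $x$, mass $g_x$ moves between two values of $(D,Y)$, each with original probability at least $r_x/2$. The other arm is unchanged.

For probabilities $\pi,\pi'$ we have $(\sqrt{\pi'}-\sqrt\pi)^2\le\min\{|\pi'-\pi|,(\pi'-\pi)^2/\pi\}$. Squared Hellinger distance is subadditive over observations and dominates squared total variation. Hence

$$\mathrm{TV}(P^g,Q_0)^2\le m\sum_x\min\{g_x,\ 2g_x^2/r_x\},\tag{6}$$

where the minimum is $g_x$ when $r_x=0$.

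**4. The terms $A$ and $B$.** Let $h$ range over $[0,\beta]$, and let $x_0$ maximize $p_x$.

- If $A\ge B$, take $g_x=hp_xr_x/(2mA)\le r_x/2$. Then (6) is at most $h^2/2$, and $G=hA/2$.
- If $B>A$ and $d_{x_0}\le1/2$, take $g_{x_0}=h^2/(8m)$ and $g_x=0$ elsewhere. This is allowed because $\max\{a_{x_0},\nu_{x_0}\}\ge1/4$. Then (6) is at most $h^2/8$, and $G=h^2B/8$.
- If $B>A$ and $d_{x_0}>1/2$, then $F^\star\ge p_{x_0}\min\{1/2,m^{-1/2}\}\ge B/2$, so step 2 suffices.

In the first two cases $\theta$ varies continuously from zero, and Lemma 1 gives $V(\varphi)\gtrsim\min\{1,\max\{A,B\}/\mu\}$. Together with step 2 this proves the lower bound. ∎

### Proof of Theorem 2

Lemma 3 gives honesty. Lemmas 3 and 5, with $\omega\le3\sqrt{\kappa/n}$, give

$$R(\widehat C,\varphi)\lesssim\min\{1,\ t^{-1/2},\ \Gamma(\bar r)\,\omega/\mu\}.$$

Since $\Gamma(\bar r)\ge1$, Theorem 1 gives $\min\{1,\Gamma(\bar r)\omega/\mu\}\lesssim\Gamma(\bar r)V(\varphi)$. ∎

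### Proof of Theorem 3

Put $a=\min\{\eta,k^{-1/3}\}$, so that $ka^3\le1$. Since $\Pi(\eta)\ge1$, it suffices to prove $\Pi(\eta)\gtrsim(ka)^{1/4}$ when $ka$ exceeds a large constant depending on $\alpha$. Then $k$ and $m\ge k^{1/3}$ are large too.

**1. The prior.** Put $q=(ka)^{-1/2}\le1/2$ and $d_\ast=\sqrt{a/m}$. In Lemma 6 take $\tau=1$, with $d=d_\ast$ with probability $q$ and $d=0$ otherwise. Every resulting profile has $\bar r\le a\le\eta$. Whenever some $d_x>0$, the law $P_{\varphi,hd}$ has $\theta=h/2$.

**2. Indistinguishability.** Let $P_0$ and $P_1$ be the mass functions of $\mathrm{Bin}(n_1,a)$ and $\mathrm{Bin}(n_1,a+d_\ast)$. For $n_1\le m$,

$$\mathbb E\big[\mathbb E(d\mid U)^2\big]=\sum_u\frac{q^2d_\ast^2P_1(u)^2}{qP_1(u)+(1-q)P_0(u)}\le2q^2d_\ast^2\Big(1+\frac{d_\ast^2}{a(1-a)}\Big)^{n_1}\le2e^2q^2d_\ast^2 .$$

Thus $km\Psi\le2e^2$. Also $km^2\,\mathbb Ed^4=kqa^2=(ka^3)^{1/2}\le1$. Lemma 6 gives

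$$\mathrm{TV}(Q_h,Q_0)\le12h+2m^3e^{-m/6}.$$

Let $K$ be the number of cells with $d_x>0$. Its mean is $kq=\sqrt{k/a}\ge\sqrt k$. By Chebyshev's inequality, the event $\mathcal G=\{kq/2\le K\le3kq/2\}$ fails with probability at most $4/\sqrt k$. Conditioning the prior on $\mathcal G$ changes each $Q_h$ by at most that amount in total variation.

For $0\le h\le\beta/24$ and $k$ large, the conditioned mixtures are therefore within $\beta$ of the conditioned $Q_0$. By Lemma 1, every honest $C$ has expected length at least $\beta^2/48$ under the latter. Consequently some profile in $\mathcal G$ has $R(C,\varphi)\ge\beta^2/48$.

**3. The tailored length.** For every profile in $\mathcal G$, retaining the $K$ cells with compliers gives

$$\mu=\frac{K\sqrt a}{k\sqrt m},\qquad F^\star+B\le\frac{2\sqrt K}{k\sqrt m},\qquad A\le\frac{\sqrt{ka}}{k\sqrt m}.$$

By Theorem 1, $K\ge\frac12\sqrt{k/a}$ and $ka^3\le1$,

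$$V(\varphi)\lesssim\frac1{\sqrt{Ka}}+\frac{\sqrt k}{K}\lesssim(ka)^{-1/4}+\sqrt a\le2(ka)^{-1/4}.$$

This proves the lower bound, and Theorem 2 supplies the matching upper bounds. Finally, $t=K^2a/k\in[1/4,9/4]$ on $\mathcal G$. Taking $\eta=1/4$ proves the last assertion. ∎

### Proof of Theorem 4

The upper bound follows from Theorem 2. For the lower bound we may assume that $\zeta=k/m$ is large. Assumption 2 gives $m\ge\sqrt\zeta$. Below, $o(1)$ refers to $\zeta\to\infty$, uniformly over designs.

**1. A moment-matching prior.** Put $q=\zeta^{-1/2}$ and $J=\lceil\log\zeta\rceil$. For $1\le i\le J$, let $\xi_i=\sin^2(i\pi/(2J))$, with weights $e_i=2$ for $i<J$ and $e_J=1$. Every polynomial $H$ of degree less than $J$ satisfies

$$\sum_{i=1}^J(-1)^{i+1}e_iH(\xi_i)=H(0).\tag{7}$$

Indeed, $H(\sin^2(s/2))$ is a cosine polynomial in $s$ of degree less than $J$, and $\sum_{i=0}^{2J-1}(-1)^i\cos(li\pi/J)=0$ for $0\le l<J$. Pairing $i$ with $2J-i$ gives (7).

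In Lemma 6 take $a=0$ and

$$P\Big(d=\frac{\xi_i}{4m},\ \tau=(-1)^{i+1}\Big)=\frac{q\,e_i}{4J^2\xi_i},$$

with $(d,\tau)=(0,1)$ otherwise. Since $\xi_i\ge i^2/J^2$, we have $P(d>0)\le q$. By (7),

$$\mathbb E\,\tau d=M_0:=\frac{q}{16mJ^2},\qquad\mathbb E\,\tau d^{1+l}=0\quad(1\le l<J).$$

Also $\mathbb Ed=(2J-1)M_0$ and $\mathbb Ed^2\le q/m^2$.

**2. Indistinguishability.** For $0\le u\le n_1\le m$, put $P_u(d)=\binom{n_1}{u}d^u(1-d)^{n_1-u}$. Let $\mathrm{Rem}_u(d)$ be the sum of its monomials of degree at least $J$. The moment identities give

$$\mathbb E[\tau d\,P_u(d)]=M_0\mathbf 1\{u=0\}+\mathbb E[\tau d\,\mathrm{Rem}_u(d)].$$

Because $md\le1/4$,

$$P_u(d)\ge\tfrac34\tbinom{n_1}{u}d^u,\qquad|\mathrm{Rem}_u(d)|\le\tfrac43\,4^{-(J-u)_+}\tbinom{n_1}{u}d^u,\qquad\tbinom{n_1}{u}d^u\le\frac{4^{-u}}{u!}.$$

Hence $\mathrm{Rem}_u(d)^2/P_u(d)\le3\cdot4^{-J}/u!$ for $d>0$. The Cauchy–Schwarz inequality and $4^{-J}\le q$ now give

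$$\mathbb E\big[\mathbb E(\tau d\mid U)^2\big]=\sum_u\frac{(\mathbb E[\tau d\,P_u(d)])^2}{\mathbb EP_u(d)}\lesssim M_0^2+4^{-J}\,\mathbb Ed^2\lesssim\frac{q^2}{m^2}.$$

Thus $km\Psi\lesssim1$. Also $km^2\,\mathbb Ed^4\le kq/m^2=(k/m^3)^{1/2}\le1$. Lemma 6 gives $\mathrm{TV}(Q_h,Q_0)\lesssim h+o(1)$.

**3. Making the effect constant over the mixture.** Put $\epsilon=(m\zeta)^{-1/4}$, so that $kq\epsilon^2=\sqrt m$. Let $\mathcal G$ be the event that at most $2kq$ cells have $d_x>0$, and that both $\sum_x\tau_xd_x$ and $\sum_xd_x$ are within relative error $\epsilon$ of their means. Both sums have variance at most $kq/m^2$ and mean at least $kM_0$. Chebyshev's inequality gives

$$P(\mathcal G^c)\lesssim\frac1{kq}+\frac{J^4}{\sqrt m}=o(1).$$

On $\mathcal G$, for $0\le h\le1/3$, define

$$h'=\frac{h\sum_xd_x}{(2J-1)\sum_x\tau_xd_x}.$$

Then $h'\in[0,1]$ and $|h'-h|\le4\epsilon h$. The law $P_{\varphi,h'\tau d}$ has effect exactly $h/(4J-2)$.

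This law differs from $P_{\varphi,h\tau d}$ only in the Bernoulli outcomes of arm 0, whose means lie in $[3/8,5/8]$. Their Kullback–Leibler divergence is therefore at most a constant times

$$m\epsilon^2\sum_xd_x^2\le\frac{kq\epsilon^2}{m}=m^{-1/2}=o(1).$$

It follows that, for $h$ up to a small constant depending on $\alpha$ and $\zeta$ large, the mixture of $P_{\varphi,h'\tau d}$ conditioned on $\mathcal G$ is within $\beta$ of $Q_0$ conditioned on $\mathcal G$. By Lemma 1, every honest $C$ has $R(C,\varphi)\gtrsim1/J$ at some profile in $\mathcal G$.

**4. The tailored length.** On $\mathcal G$ we have $\mu\gtrsim q/(mJ)$ and $A=0$. Retaining the cells with compliers gives $F^\star+B\lesssim\sqrt{q/(km)}$. By Theorem 1,

$$V(\varphi)\lesssim J\sqrt{m/(kq)}=J\zeta^{-1/4}.$$

Hence $\Pi(0)\gtrsim\zeta^{1/4}/J^2$. ∎

### Proof of Theorem 5

**1. Coverage.** Given the target sample, the three statements in the proof of Lemma 3 hold with $\hat p$ in place of $p$, except with probability $16/L^2$. In this step $\sigma$ is also computed from $\hat p$. The conditional mean of the score now has the additional term

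$$\Delta=\sum_x\hat p_x(y_x-\theta d_x),$$

which has mean zero and variance at most $4\mu/N$. The quantity $\tilde\mu=\sum_x\hat p_xd_x$ has mean $\mu$ and variance at most $\mu/N$. By Chebyshev's inequality, the statements

$$|\Delta|\le L\sqrt{\mu/N},\qquad\mu\le2\tilde\mu+L^2/N,\qquad\tilde\mu\le\Big|\sum_x\hat p_x\hat d_x\Big|+L\sigma$$

fail with probabilities at most $4/L^2$, $4/L^2$ and $2/L^2$. The second is automatic unless $\mu>L^2/N$. Together with $\sigma\le L\hat\sigma$, they give $|\Delta|\le\hat\varrho'$. Noncoverage is thus at most $26/L^2\le\alpha$.

**2. Length.** Let $\hat\omega$ be $\omega$ computed from $(\hat p,a,d)$. Apply Lemmas 2 and 5 conditionally on $\hat p$, noting that $\Gamma(\bar r)$ does not involve the target probabilities. Jensen's inequality gives

$$\mathbb E\hat\varrho'\lesssim\Big(\frac{\mu+\mathbb E\hat\omega+1/N}{N}\Big)^{1/2}.$$

Inequality (2), with the enlarged radius, then yields

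$$\mathbb E\lambda(\widetilde C)\lesssim\frac{\Gamma(\bar r)\,\mathbb E\hat\omega+\sqrt{\mu/N}+1/N}{\mu}.\tag{8}$$

Assume $N\ge cn$ and $p_x\ge c/k$ for all $x$. Then $\mathbb E\hat p_x^2\le(1+c^{-2})p_x^2$. Using the set $S^\star$ in (1) and Jensen's inequality, the first two components of $\hat\omega$ have expectations $\lesssim F^\star$ and $\lesssim A$.

For the third component,

$$N\,\mathbb E\max_x\hat p_x\le\log\sum_x\mathbb Ee^{N\hat p_x}\le\log k+2N\max_xp_x,$$

and $(\log k)/N\le3m/(cn)\le3\max_xp_x/c$. Hence $\mathbb E\hat\omega\lesssim\omega$.

Finally, $\mu/N\le c^{-2}\sum_xb_x^2d_x\le c^{-2}\omega^2$ by Lemma 2, and $1/N\le B/c$. Thus (8) is $\lesssim\Gamma(\bar r)\omega/\mu$, and we conclude as in Theorem 2. The lower bounds of Theorems 3 and 4 use only uniform $p$ and apply to every honest procedure, so they remain valid. ∎
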